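# Sharp Training Horizons for Neural Networks with the Xavier Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sirignano and Spiliopoulos proved that a single-layer network with $N$ units and the Xavier normalization, trained by stochastic gradient descent with learning rate $\alpha/N$, follows a linear ODE on bounded time intervals. We determine how long these intervals can be if the approximation is to hold uniformly over datasets with bounded inputs and labels, in a fixed input dimension $d$.

If the hidden weights are initialized uniformly on a cube and the activation is bounded with Hölder smoothness $s>2$, the ODE is valid up to any time $o(N^\gamma)$, where $\gamma=\frac{2s+d-2}{2s+2d}$. It fails at a constant multiple of $N^\gamma$ for spline-type activations of that smoothness with a nonzero knot in the range of the weights.

For $\tanh$ and hidden weights with tails $e^{-|w|^p}$, we find the exact exponent of the horizon. It does not depend on $d$, takes every value in $(1/2,1)$ as $p$ varies, and equals $\pi/(2\pi-1)$ for Gaussian weights.

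## 1 Introduction

We work with the network
$$g^N(x;\theta)=\frac1{\sqrt N}\sum_{i=1}^N C^i\sigma(W^i\cdot x),\qquad C^i\in\mathbb R,\quad W^i,x\in\mathbb R^d .$$
It is fitted to a dataset $(x^{(j)},y^{(j)})_{j=1}^M$ by the updates
$$\begin{aligned}C^i_{k+1}&=C^i_k+\alpha N^{-3/2}(y_k-g_k(x_k))\,\sigma(W^i_k\cdot x_k),\\ W^i_{k+1}&=W^i_k+\alpha N^{-3/2}(y_k-g_k(x_k))\,C^i_k\sigma'(W^i_k\cdot x_k)\,x_k .\end{aligned}$$
Here $g_k$ is the network after $k$ steps, and the $(x_k,y_k)$ are independent uniform draws from the dataset.

**Assumption 1.1.**
- The dimension $d$, the constant $\alpha>0$, the activation and the law of the initialization do not depend on $N$.
- The functions $\sigma,\sigma',\sigma''$ are bounded and continuous.
- The pairs $(C_0^i,W_0^i)$ are i.i.d. The variable $C_0$ is bounded, centered, not identically zero, and independent of $W_0$.
- The data satisfy $|x^{(j)}|\le1$ and $|y^{(j)}|\le1$. The dataset and its size may depend on $N$.

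Functions on the dataset are vectors in $\mathbb R^M$, with $\langle u,v\rangle=\frac1M\sum_ju_jv_j$ and norm $\|\cdot\|$. Let $Y$ be the vector of labels, let $h_t^N=g_{\lfloor Nt\rfloor}$, and let
$$A_{x,x'}=\frac\alpha M\,\mathbb E\big[\sigma(W_0\cdot x)\sigma(W_0\cdot x')+C_0^2\,\sigma'(W_0\cdot x)\sigma'(W_0\cdot x')\,x\cdot x'\big].$$
For a fixed dataset and a fixed time interval, Sirignano and Spiliopoulos [15] showed that $h^N$ converges in distribution to the solution of $\dot h_t=A(Y-h_t)$ with a Gaussian initial condition.

We start this ODE from the network's own initial output, so that $h_t=Y+e^{-At}(g_0-Y)$, and put
$$\mathcal E_N(T)=\sup_{0\le t\le T}\|h_t^N-h_t\|.$$
We say that *the limit holds up to time $T_N$* if $\mathcal E_N(T_N)\to0$ in probability for every sequence of datasets. The abbreviation w.h.p. means with probability tending to one.

### 1.1 Main Results

Call a function *$s$-smooth* if its derivatives of all orders $0\le j<s$ are bounded and the last of them is Hölder continuous with exponent $s-j\in(0,1]$. Assumption 1.1 is in force throughout.

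**Theorem 1.2.** *Let $W_0$ be uniform on $[-R,R]^d$, let $\sigma$ be $s$-smooth with $s>2$, and set*
$$\gamma=\frac{2s+d-2}{2s+2d}=\frac12+\frac{s-2}{2(s+d)} .$$

*(a) The limit holds up to any time $T_N=o(N^\gamma)$.*

*(b) Suppose in addition that $\sigma(u)-\sum_{j=1}^{n}a_j(u-u_j)_+^s$ is $C^\infty$, where the $u_j$ are distinct, the $a_j$ are nonzero, and $0<|u_1|<R$. Then there are constants $K_*,c_*>0$ and datasets with labels $\pm1$ such that $\mathcal E_N(K_*N^\gamma)\ge c_*$ w.h.p.*

*Proof.* See Section 3. ∎

Part (b) covers sigmoidal splines of degree $s\geq3$ with simple knots, one of them in $(-R,R)\setminus\{0\}$. Letting $s\downarrow2$ shows that no exponent above $1/2$ follows from the hypothesis $\sigma\in C_b^2$ of [15] alone. At the other extreme, $\tanh$ is $s$-smooth for all $s$, so with uniform weights the limit holds up to $N^{1-\varepsilon}$. Remark 3.2 shows that it does not hold up to time $N$.

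For $\tanh$ with unbounded weights, the horizon is decided by the tail of the initialization. For $p>0$ define
$$b_p=\Big(\frac2\pi\int_0^1\frac{a^p\,da}{\sqrt{1-a^2}}\Big)^{1/p},\qquad v_p=\frac2\pi\int_0^1\arcsin(b_pa)\,pa^{p-1}da,\qquad\gamma_p=\frac1{2-v_p}.$$

**Theorem 1.3.** *Let $\sigma=\tanh$. Let $W_0$ have a positive continuous density that equals $\exp(-(a_0+o(1))|w|^p)$ as $|w|\to\infty$, where $a_0,p>0$.*

*(a) If $\gamma<\gamma_p$, the limit holds up to time $N^\gamma$.*

*(b) If $\gamma>\gamma_p$, there are datasets with labels $\pm1$ for which $\mathcal E_N(N^\gamma)\ge1-o(1)$ w.h.p. More precisely, w.h.p. there is a time $t\le N^\gamma$ at which $\|h_t\|=o(1)$, while the network is within $o(1)$ of the label on a fraction $1-o(1)$ of the samples.*

*Proof.* See Section 4. ∎

For Gaussian weights $b_2=1/\sqrt2$ and $v_2=1/\pi$, so
$$\gamma_2=\frac{\pi}{2\pi-1}=0.5946\ldots$$
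As $p\to0$, the measure $pa^{p-1}da$ concentrates at $0$ and $v_p\to0$. As $p\to\infty$, it concentrates at $1$ and $b_p\to1$, so $v_p\to1$. By continuity, $\gamma_p$ takes every value in $(1/2,1)$.

Thus the two usual initializations of a $\tanh$ network behave differently. Following the ODE for time $T$ on all datasets takes width $T^{1+o(1)}$ with uniform weights, and width $T^{2-1/\pi+o(1)}$ with Gaussian weights.

**Corollary 1.4.** *Let $T_N$ be as in part (a) of either theorem. If $T_N\lambda_{\min}(A)\to\infty$, the training loss at time $T_N$ tends to zero in probability.*

*Proof.* We have $\|h_t-Y\|\le e^{-\lambda_{\min}(A)t}\|g_0-Y\|$, and $\mathbb E\|g_0\|^2$ is bounded. ∎

The two lower bounds have opposite causes. In Theorem 1.2, the few units that can learn the target run out of room to move, and the network falls behind the ODE. In Theorem 1.3, rare units escape to large weights, and the network overtakes the ODE.

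**Remark 1.5.** The counterexamples depend on $N$, as they must in view of [15]. For $d\ge2$ their inputs can be taken pairwise non-parallel, the nondegeneracy condition used in [15]. Indeed, for each $N$ both $h^N$ and $h$ depend continuously on the inputs, so a small enough perturbation preserves the conclusions. We make no claim at $\gamma=\gamma_p$, or when $d$ grows with $N$.

### 1.2 Literature Review

The kernel limit goes back to Jacot, Gabriel and Hongler [8]. Du, Zhai, Póczos and Singh [6] used the stability of the kernel to prove convergence to a global minimum. Chizat, Oyallon and Bach [4] bounded the linearization error of general rescaled models.

The closest earlier work is that of Boix-Adserà and Littwin [3]. For gradient flow, with no assumption on the target or the conditioning, they bound the linearization error of a two-layer network by $O(T/\sqrt N)$. They show that their general bound is tight for a scalar quadratic model whose coefficients depend on $T$. To our knowledge, $\sqrt N$ is the longest horizon previously known for arbitrary labels. Our theorems go beyond it, and our lower bounds are for networks with a fixed activation and initialization.

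Nguyen and Mücke [10] obtain generalization bounds for gradient descent under a source condition of order $r$ on the target. Up to logarithms, they need width $T^{2r}$ for $r\ge1/2$ and $T^{3-4r}$ for $r<1/2$. We impose no source condition. Long-time approximation under the $1/N$ normalization is a different problem, studied in [7, 16].

Several of our tools are borrowed.
- Measuring kernels relative to $A+1/T$ through a leverage function comes from the theory of random features [1].
- Representing localized functions by ridge splines follows [11, 12].
- The potential theory in Section 4 is of the type developed in [14], and it has been applied to stable extrapolation in [2, 5].
- The rational function in Lemma 4.2 adapts Newman's construction [9].

### 1.3 Organization of Paper

Section 2 derives bounds on the pre-limit process and a general criterion for the limit to hold. Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.3.

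## 2 Evolution of the Pre-limit Process

Fix a sequence of datasets and let $N$ be large. We write
- $X\lesssim Z$ if $X\le\text{const}\cdot Z$;
- $X\lessapprox Z$ if $X\le N^{\varepsilon_N}Z$ for a deterministic $\varepsilon_N\to0$;
- $X\ll Z$ if $X\le N^{-\varepsilon}Z$ for a fixed $\varepsilon>0$.

These bounds are uniform over units, steps and points. In this section $\sqrt N\le T\ll N$ and $k\le NT$.

For $u\in\mathbb R^M$ and $\theta=(c,w)$, define
$$\varphi_u(w)=\frac1M\sum_ju_j\sigma(w\cdot x^{(j)}),\qquad J_u(\theta)=(\varphi_u(w),c\nabla\varphi_u(w)).$$
Define the operator $a(\theta)$ by $\langle u,a(\theta)v\rangle=\alpha J_u(\theta)\cdot J_v(\theta)$. With $\theta^i_k=(C^i_k,W^i_k)$, we have $A=\mathbb E\,a(\theta_0^1)$, and we put $A_k=\frac1N\sum_ia(\theta_k^i)$.

Let $r_k=Y-g_k$ and $\hat r_k=y_k-g_k(x_k)$, so that $\mathbb E_k\hat r_k^2=\|r_k\|^2$, where $\mathbb E_k$ conditions on the past. Then
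$$\theta_k^i=\theta_0^i+\alpha N^{-3/2}\sum_{j<k}J_{r_j}(\theta_j^i)+m_k^i,\tag{2.1}$$
$$g_{k+1}-g_k=\tfrac1NA_kr_k+\xi_k+\zeta_k .\tag{2.2}$$
Here $m^i$ is a martingale, $\xi_k$ is a martingale difference, and $\zeta_k$ is the second-order Taylor remainder.

Given a deterministic set $\Omega\subset\mathbb R^d$, call unit $i$ *inner* if $W_0^i\in\Omega$ and *outer* otherwise. The superscripts "in" and "out" restrict a sum over units, or the expectation defining $A$, accordingly.

### 2.1 A Priori Bounds

We have $\hat r_kg_k(x_k)\le|\hat r_k|-\hat r_k^2$. Hence one step increases $\sum_i(C^i_k)^2$ by at most $\frac\alpha N(2|\hat r_k|-\hat r_k^2)\le\frac\alpha N$. So, deterministically, $\sum_i(C_k^i)^2\lesssim N$ and $|\hat r_k|\lesssim\sqrt N$.

The step of unit $i$ is $\lesssim N^{-3/2}|\hat r_k|(1+|C_k^i|)$. Along it, the first two derivatives of $c\sigma(w\cdot x)$ are $\lesssim1+|C^i_k|$. Therefore
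$$\max_x|g_{k+1}(x)-g_k(x)|\lesssim\frac{|\hat r_k|}N,\quad\|\xi_k\|\lesssim\frac1{\sqrt N},\quad\mathbb E_k\|\xi_k\|^2\lesssim\frac{\|r_k\|^2}{N^2},\quad\|\zeta_k\|\lesssim\frac{\hat r_k^2}{N^2}.\tag{2.3}$$
The same bounds hold for the inner parts. Let $\Sigma_{l,k}=\frac1N\sum_{l\le j<k}\langle r_j,A_jr_j\rangle$.

**Lemma 2.1.** *W.h.p., for all $l\le k\le NT$:*

1. $\|r_k\|\le\log N$, $\ \sum_{j<k}\hat r_j^2\lessapprox NT$, *and* $\max_i|C^i_k|\lessapprox T/\sqrt N$;
2. $\big(\sum_i|m^i_k|^2\big)^{1/2}+\big\|\sum_{j<k}(\xi_j^{\rm in}+\zeta_j^{\rm in})\big\|\lessapprox\sqrt{T/N}$;
3. $\|r_k\|^2+2\Sigma_{l,k}=\|r_l\|^2+o(1)$;
4. $\sum_i|\theta^i_k-\theta^i_l|^2\lesssim\frac{k-l}N\Sigma_{l,k}+o(1)$.

*Proof.* Stop the process when $\|r_k\|$ first exceeds $\log N$. Markov's inequality bounds $\sum\hat r_j^2$. This also bounds $|C_k^i|$, $\sum\|\zeta_j\|$ and $\sum\|g_{j+1}-g_j\|^2$, the last two by $N^{o(1)}T/N$.

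The martingales $(m^i_k)_i$, $\sum\xi^{\rm in}_j$ and $\sum\langle r_j,\xi_j\rangle$ have total variance $\lessapprox T/N$. Doob's inequality gives item 2. Expanding $\|r_{k+1}\|^2$ by (2.2) gives item 3. Since $\mathbb E\|r_0\|^2\lesssim1$, item 3 shows that w.h.p. the process is never stopped.

Item 4 follows from (2.1), item 2 and the Cauchy–Schwarz inequality. ∎

### 2.2 Stability of the Kernel

For $S\ge1$, put $B_S=A+1/S$ and $\|u\|_S=\|B_S^{1/2}u\|$. For an operator $X$, put $[X]_S=\|B_S^{-1/2}XB_S^{-1/2}\|$. Since the $C_0^i$ are centered,
$$\mathbb E\|B_S^{-1/2}g_0\|^2\lesssim\mathbb E\sup_{\|u\|_S\le1}\varphi_u(W_0)^2,\qquad\|e^{-At}g_0\|\lesssim t^{-1/2}\|B_S^{-1/2}g_0\|\quad(t\le S).\tag{2.4}$$

Call $(\Omega,\delta,\Lambda)$, with $\delta\le1$, *$S$-admissible* if for all $u$ and all $w$ within distance $\delta$ of $\Omega$,
$$|\varphi_u(w)|+|\nabla\varphi_u(w)|+\delta|\nabla^2\varphi_u(w)|\le\Lambda\|u\|_S .$$
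Let $\Delta_k^2=\frac1N\sum_{i\text{ inner}}|\theta_k^i-\theta_0^i|^2$.

**Lemma 2.2.** *Let $(\Omega,\delta,\Lambda)$ be $S$-admissible with $\Lambda^2=o(\sqrt N)$. Then $[A_0^{\rm in}-A^{\rm in}]_S=O_P(\Lambda^2/\sqrt N)$. Moreover, w.h.p., whenever every inner unit is within $\delta$ of its initial value and $\Lambda\Delta_k\le\delta$,*
$$[A_k^{\rm in}-A_0^{\rm in}]_S\lesssim\Lambda\Delta_k/\delta .$$

*Proof.* For an inner unit, $B_S^{-1/2}a(\theta_0^i)B_S^{-1/2}$ has rank at most $d+1$ and norm $\lesssim\Lambda^2$. A variance computation in the Hilbert–Schmidt norm gives the first claim. In particular $[A^{\rm in}_0]_S\le2$ w.h.p.

Admissibility gives $|J_u(\theta_k^i)-J_u(\theta_0^i)|\lesssim\Lambda\delta^{-1}|\theta_k^i-\theta_0^i|\,\|u\|_S$. Averaging the squares, we find that $\langle u,A_k^{\rm in}u\rangle^{1/2}$ and $\langle u,A_0^{\rm in}u\rangle^{1/2}$ differ by $O(\Lambda\Delta_k/\delta)\|u\|_S$. The second claim follows. ∎

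### 2.3 A Criterion for Convergence

Let $P=1-A/N$ and $\bar r_k=P^kr_0$. By the spectral theorem, $\|P^{\lfloor Nt\rfloor}-e^{-At}\|\lesssim(1+t)/N$. It therefore suffices to compare $r_k$ with $\bar r_k$.

**Proposition 2.3.** *Let $(\Omega,\delta,\Lambda)$ be $T$-admissible, with*
$$1\ll\Lambda\lesssim\sqrt T,\qquad\Lambda\sqrt{T/N}=o(\delta),\qquad q:=\mathbb P(W_0\notin\Omega)\ll1/T .$$
*Then $\mathcal E_N(T)\to0$ in probability, and the largest displacement of an inner unit up to time $T$ is $O_P(\Lambda\sqrt{T/N})$.*

*Proof.* Let $\tau$ be the first step at which an inner unit has moved by more than $\delta$, capped at $\lfloor NT\rfloor$. By Lemma 2.1, $\max_k\Delta_k=O_P(\sqrt{T/N})$. Also $[A^{\rm out}]_T\lesssim qT$. Lemma 2.2 therefore gives
$$\eta:=\max_{k<\tau}[A_k^{\rm in}-A]_T=o_P(1).$$
When $\eta\le1/2$, we have $B_T\preceq2(A_k+1/T)$ for $k<\tau$. Lemma 2.1(3) then gives $\frac1N\sum_{k<\tau}\|r_k\|_T^2=O_P(1)$.

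By (2.1), admissibility and Cauchy–Schwarz, inner units move by $O_P(\Lambda\sqrt{T/N})=o_P(\delta)$ up to step $\tau$. So $\tau=\lfloor NT\rfloor$ w.h.p.

Put $z_k=g^{\rm out}_k-g^{\rm out}_0+\sum_{j<k}(\xi^{\rm in}_j+\zeta^{\rm in}_j)$. Then
$$\bar r_k-r_k=\frac1N\sum_{j<k}P^{k-1-j}(A^{\rm in}_j-A)r_j+\sum_{j<k}P^{k-1-j}(z_{j+1}-z_j).$$
We have $\|\frac1N\sum_{n<k}P^{2n}B_T\|\le2$. By Cauchy–Schwarz, the first sum has squared norm at most $2\eta^2\frac1N\sum_j\|r_j\|_T^2=o_P(1)$.

Summation by parts and the bound $\|P^n(1-P)\|\le1/(n+1)$ show that the second sum is $\lesssim\log N\cdot\max_j\|z_j\|$. W.h.p. there are at most $Nq\log N$ outer units. Lemma 2.1 then gives $\|z_j\|\lessapprox qT+\sqrt{T/N}\ll1$. ∎

## 3 Proof of Theorem 1.2

### 3.1 Convergence

Let $f$ be $s$-smooth, and let $|f|_s$ be the Hölder seminorm of its last derivative. Let $\mathsf B$ be a ball of radius $\delta$ whose center is within $2\sqrt d\,\delta$ of $w$. Subtracting the Taylor polynomial of $f$, and using the equivalence of norms on polynomials, gives
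$$\delta^j|\nabla^jf(w)|\lesssim\delta^{-d/2}\|f\|_{L^2(\mathsf B)}+\delta^s|f|_s\qquad(j<s).\tag{3.1}$$

Let $\Omega=[-R,R]^d$. Then $|\varphi_u|_s\lesssim\|u\|$, and the $L^2(\Omega)$ norms of $\varphi_u$ and $\nabla\varphi_u$ are $\lesssim\langle u,Au\rangle^{1/2}$. Apply (3.1) with $\mathsf B\subset\Omega$ to $\varphi_u$, and with $s-1$ in place of $s$ to its first partial derivatives. Within distance $\delta$ of $\Omega$ we obtain
$$|\varphi_u|+|\nabla\varphi_u|+\delta|\nabla^2\varphi_u|\lesssim\delta^{-d/2}\langle u,Au\rangle^{1/2}+\delta^{s-1}\|u\|\lesssim\delta^{-d/2}\|u\|_{S(\delta)},\tag{3.2}$$
where $S(\delta)=\delta^{-(2s+d-2)}$.

We may assume $T_N\ge\sqrt N$. Choose $\delta$ with $S(\delta)=T_N$, and take $\Lambda\asymp\delta^{-d/2}$. Then $\Lambda\sqrt{T_N/N}/\delta\asymp\delta^{-(s+d)}/\sqrt N$, which tends to zero because $T_N=o(N^\gamma)$. Proposition 2.3 proves part (a).

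By (2.4) with $S=t$ and (3.2), we also have, uniformly over datasets,
$$\mathbb E\|e^{-At}g_0\|^2\to0\qquad\text{as }t\to\infty.\tag{3.3}$$

### 3.2 Construction of the Dataset

Choose $\lambda_0>1$ with $|u_1|\lambda_0<R$ and $|u_j|\lambda_0\ne R$ for all $j$. Let $e_1$ be the first coordinate vector, and put
$$\mathbf w_j=u_j\lambda_0e_1,\qquad\Pi(w)=\big(1+\min_j|w-\mathbf w_j|/\delta\big)^{-2d}.$$

**Lemma 3.1.** *For small $\delta$ there is a dataset with labels $\pm1$ such that, with $T=S(\delta)$,*
$$|\varphi_Y|+\delta|\nabla\varphi_Y|\lesssim\delta^s\Pi\ \text{ within distance }1\text{ of }\Omega,\qquad\langle Y,AY\rangle\gtrsim1/T,\qquad\|AY\|\lesssim1/T .$$

*Proof.* Let $f\ne0$ be a real function with $\hat f\in C_c^\infty(\mathbb R\setminus\{0\})$. All its moments vanish. Let $\chi$ be a smooth probability density on $\mathbb R^{d-1}$ supported near $0$; it is omitted if $d=1$. Let $\vartheta\ge0$ be a smooth cutoff equal to $1$ near $\lambda_0$.

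Choose the supports so small that $x=(1,z)/\lambda$ lies in the unit ball for $z\in\operatorname{supp}\chi$ and $\lambda\in\operatorname{supp}\vartheta$. Let $\varrho$ be the image under $(\lambda,z)\mapsto x$ of the signed measure
$$\lambda^s\vartheta(\lambda)\,\delta^{-1}f\big((\lambda-\lambda_0)/\delta\big)\,\chi(z)\,d\lambda\,dz .$$
Its total variation $Z$ satisfies $Z\asymp1$.

We compute $\int\sigma(w\cdot x)\varrho(dx)$, up to errors that are smaller than every power of $\delta$ in $C^1$ on compact sets. The smooth part of $\sigma$ is such an error, because the moments of $f$ vanish. For $w=(w_1,w')$ we have
$$\lambda^s(w\cdot x-u_j)_+^s=(w_1+w'\cdot z-u_j\lambda)_+^s .$$
Removing $\vartheta$ is another such error. The $j$th singular term thus contributes $\delta^s\psi_j((w-\mathbf w_j)/\delta)$, where
$$\psi_j(v)=\int F_j(v_1+v'\cdot z)\chi(z)\,dz,\qquad F_j(v_1)=a_j\int(v_1-u_j\lambda)_+^sf(\lambda)\,d\lambda .$$

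If $u_j=0$, then $F_j=0$. Otherwise $\hat F_j(\eta)=a_j\Gamma(s+1)(i\eta)^{-s-1}\hat f(u_j\eta)$, and $\hat\psi_j(\eta)$ is a constant multiple of $\hat F_j(\eta_1)\chi(\eta'/\eta_1)|\eta_1|^{1-d}$. This function belongs to $C_c^\infty(\mathbb R^d\setminus\{0\})$. So $\psi_j$ is a nonzero Schwartz function with all moments zero.

Draw $M$ inputs from $|\varrho|/Z$ and label them by the sign of $\varrho$. By the uniform law of large numbers, for large $M$ some realization satisfies
$$\varphi_Y(w)=Z^{-1}\delta^s\sum_j\psi_j\big((w-\mathbf w_j)/\delta\big)+O(\delta^{2s+2d})$$
in $C^1$ within distance $1$ of $\Omega$. This gives the first claim. Since $\mathbf w_1$ is interior to $\Omega$, it also gives $\langle Y,AY\rangle\gtrsim\mathbb E|\nabla\varphi_Y(W_0)|^2\gtrsim\delta^{2s-2+d}$.

Finally,
$$(AY)(x)=\alpha\,\mathbb E\big[\varphi_Y(W_0)\sigma(W_0\cdot x)+C_0^2\,x\cdot\nabla\varphi_Y(W_0)\,\sigma'(W_0\cdot x)\big].$$
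Terms with $\mathbf w_j\notin\Omega$ are negligible. For the others, extend the integral to $\mathbb R^d$ at negligible cost, and subtract from $\sigma(w\cdot x)$ and $\sigma'(w\cdot x)$ their Taylor polynomials at $\mathbf w_j$. The polynomials integrate to zero. The remainders are $O(|w-\mathbf w_j|^s)$ and $O(|w-\mathbf w_j|^{s-1})$. Hence $|(AY)(x)|\lesssim\delta^d(\delta^{2s}+\delta^{2s-2})\lesssim1/T$. ∎

### 3.3 Failure of the Limit

We choose constants in this order: $K$ large, then $D$ large, then $\kappa$ small. Implied constants do not depend on them. Define $\delta$ by $\sqrt N\delta^{s+d}=\kappa$, take the dataset of Lemma 3.1, and let
$$T=S(\delta),\qquad t_*=\kappa KT=K\kappa^{1-2\gamma}N^\gamma,\qquad G=\kappa K^{3/4}.$$
We will use the identities
$$\delta^{-d/2}\sqrt{T/N}=\delta/\kappa,\qquad N^{-1/2}t_*\delta^{s-1}=K\delta .$$

By Lemma 3.1 and (3.3), w.h.p.
$$\langle Y,h_{t_*}\rangle\ge t_*\langle Y,AY\rangle-\tfrac12t_*^2\|AY\|^2-o(1)\gtrsim\kappa K .$$
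We show that $\langle Y,h^N_{t_*}\rangle\le G$ w.h.p. For large $K$, this proves part (b).

**Step 1: the initial phase.** Let $k_0=\lfloor NT/\log N\rfloor$. Part (a) applies up to this step. With (3.3) and $\|AY\|\lesssim1/T$, it gives $\|g_{k_0}\|=o_P(1)$. By Proposition 2.3 and Lemma 2.1(4), up to step $k_0$ all units move by $o_P(\delta)$, and $N\Delta_{k_0}^2=o_P(T)$.

Since $N\delta^d\to\infty$, Chebyshev's inequality gives $\frac1N\sum_i\Pi(W_0^i)\lesssim\delta^d$ w.h.p.

**Step 2: consequences of slow progress.** Let $\tau$ be the first $k\ge k_0$ at which $\langle Y,g_k\rangle>G$ or some unit has moved by more than $D\delta$, capped at $\lfloor Nt_*\rfloor$.

We have $\|r_k\|^2=1-2\langle Y,g_k\rangle+\|g_k\|^2$. So Lemma 2.1(3), (2.3) and Lemma 2.1(4) give, for $k_0\le k\le\tau$,
$$\|g_k\|^2+2\Sigma_{k_0,k}\le3G,\qquad\Delta_k^2\lesssim t_*G/N\le K^2\delta^{d+2}.\tag{3.4}$$

Apply Lemma 2.2 and (3.2) at the coarser scale $D\delta$. For $k_0\le k<\tau$ they give
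$$[A_k-A]_{S(D\delta)}\lesssim KD^{-1-d/2}+o(1),$$
which is below $1/2$ for large $D$. We may therefore replace $A$ by $A_k$ in (3.2) at that scale:
$$|J_u(\theta_k^i)|\lesssim(D\delta)^{-d/2}\langle u,A_ku\rangle^{1/2}+(D\delta)^{s-1}\|u\|.\tag{3.5}$$

By (3.4), the fraction of units that have moved by more than $\delta$ is $\lesssim K^2\delta^d$. For the others, $\Pi(W_k^i)\lesssim\Pi(W_0^i)$. Lemma 3.1 thus gives $\langle Y,A_kY\rangle\lesssim K^2/T$.

**Step 3: displacements.** In (2.1), split $J_{r_j}=J_Y-J_{g_j}$. Use (3.5) with $u=g_j=Y-r_j$, together with (3.4). The total contribution of $J_{g_j}$ between steps $k_0$ and $\tau$ is
$$\begin{aligned}&\lesssim N^{-1/2}\Big[(D\delta)^{-d/2}\big(\sqrt{t_*G}+t_*K/\sqrt T\big)+(D\delta)^{s-1}t_*\sqrt G\Big]\\&\lesssim\big(K^2D^{-d/2}+D^{s-1}K\sqrt G\big)\,\delta .\end{aligned}$$
By the choice of $D$ and then of $\kappa$, this is at most $\delta/4$. The martingale and the initial phase contribute $o(\delta)$. The contribution of $J_Y$ up to step $k$ is $\lesssim K\delta\max_{j<k}\Pi(W_j^i)$.

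Hence every unit moves by $O(K\delta)$, which is less than $D\delta$. Moreover, by induction on $k$, there is a constant $c_1>0$ such that units with $\Pi(W_0^i)\le c_1/K$ move by at most $\delta$. W.h.p. the number of remaining units is $\lesssim K^{1/2}N\delta^d$. Consequently
$$\langle Y,g_\tau\rangle=\frac1{\sqrt N}\sum_iC_\tau^i\varphi_Y(W_\tau^i)\lesssim\sqrt N\delta^{s+d}K^{1/2}=\kappa K^{1/2}.$$
For large $K$ this is less than $G$. Neither stopping condition occurs, so $\tau=\lfloor Nt_*\rfloor$ and the proof is complete. ∎

**Remark 3.2.** For $\sigma=\tanh$ with uniform weights, take the single sample $(e_1/\sqrt N,1)$. Then $g_k=\frac1N\sum_iC_k^iW^i_{k,1}+O(1/N)$ while the weights are bounded. In the time variable $t/N$, the updates are an Euler scheme, up to $O(1/N)$, for
$$\dot c=\alpha(1-g)w_1,\qquad\dot w_1=\alpha(1-g)c .$$
Let $E$ be the average of $c^2+w_1^2$ over the units. This system satisfies $\dot g=\alpha(1-g)E$ and conserves $E^2-4g^2$. With $E_0=\mathbb E[C_0^2+W_{0,1}^2]$, the network therefore converges to the solution of $\dot g=\alpha(1-g)(E_0^2+4g^2)^{1/2}$. The ODE converges to the solution of $\dot h=\alpha(1-h)E_0$. Both start from $0$, so the limit does not hold up to time $N$.

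## 4 Proof of Theorem 1.3

We may assume $1/2<\gamma<1$. Put $T=N^\gamma$, $L=\log T$, $\ell=(L/a_0)^{1/p}$ and $b=b_p\in(0,1)$. At $|w|=t\ell$, the density of $W_0$ is $T^{-t^p+o(1)}$, uniformly for bounded $t$.

### 4.1 Convergence

For $\operatorname{Re}z>0$, let $\omega_y(z)=\frac2\pi\operatorname{Re}\arcsin(y/z)$. This is the harmonic measure of the slit $(0,y]$ in the right half-plane. For real $t>0$ it equals $\frac2\pi\arcsin\min(1,y/t)$. Define
$$V(z)=b^{-p}\int_0^b\omega_y(z)\,py^{p-1}dy,\qquad\Psi(w)=T^{-V(|w|/\ell)/2},\qquad\beta(t)=\frac1{2\gamma}+\frac{V(t)}2 .$$

The function $V$ is bounded, is harmonic off $(0,b]$, and vanishes on the imaginary axis away from $0$. On $[0,\infty)$ it is continuous and strictly decreasing from $1$ to $0$, with $V(1)=v_p$.

Integration by parts gives $\int_0^\infty(1-\omega_y(t))py^{p-1}dy=b^pt^p$. Therefore $V(t)\ge1-t^p$, with equality for $t\le b$. It follows that
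$$\mathbb E\,\Psi(W_0)^2\lessapprox1/T.\tag{4.1}$$
By uniform continuity, a bounded shift of $w$ changes $\Psi(w)$ by a factor $N^{o(1)}$. Note also that $\beta(1)>1$ exactly when $\gamma<\gamma_p$.

Apply (3.1) with $\delta=T^{-\varepsilon}$ and $s=2/\varepsilon$, and let $\varepsilon\to0$ slowly. For $\|u\|\le1$ and $j\le2$, this gives
$$|\nabla^j\varphi_u(w)|\lessapprox\|\varphi_u\|_{L^2(\{|w'-w|\le1\})}+T^{-2}.\tag{4.2}$$

**Lemma 4.1.** *If $\langle u,Au\rangle\le1/T$ and $\|u\|\le\varepsilon$, where $1/T\le\varepsilon\le1$, then for $j\le2$ and all $w$,*
$$|\nabla^j\varphi_u(w)|\lessapprox\varepsilon^{1-\omega_b(|w|/\ell)}\,\Psi(w).$$

*Proof.* By (4.2), it suffices to treat $j=0$. Also by (4.2), $|\varphi_u(w)|\lessapprox T^{(t^p-1)/2}$ for $|w|=t\ell\le\ell$. This proves the claim for $|w|\le b\ell$.

Fix a unit vector $e$ and put
$$f(z)=\frac{\varphi_u((\ell z+1)e)}{2(\ell z+1)} .$$
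For $\operatorname{Re}z>0$ we have $|\tanh z|\le2|z|/\operatorname{Re}z$. To see this, use $|\tanh z|\le\tan1$ for $|z|\le1$, and $|\tanh z|\le\coth\operatorname{Re}z\le1+1/\operatorname{Re}z$ otherwise. So $f$ is holomorphic and $|f|\le\varepsilon$ on the closed right half-plane.

The function
$$\log|f|+\tfrac L2V+(1-\omega_b)\log(1/\varepsilon)$$
is subharmonic and bounded above on the slit half-plane. It is at most $0$ on the imaginary axis and at most $o(L)$ on the slit. By the maximum principle, with the exceptional boundary points $0$ and $\infty$, it is at most $o(L)$ everywhere. This proves the claim for $|w|\le L\ell$.

For larger $|w|$, both $V$ and $\omega_b$ are $o(1)$, and the bound $|\varphi_u|\le\varepsilon$ suffices. ∎

Taking $\varepsilon=1$ gives
$$|\nabla^j\varphi_u|\lessapprox\sqrt T\,\Psi\,\|u\|_T\qquad(j\le2).\tag{4.3}$$
Hence $\Omega=\{|w|\le\rho\ell\}$ is $T$-admissible with $\delta=1$ and $\Lambda=T^{(1-V(\rho))/2+o(1)}$. Its complement has probability $q=T^{-\rho^p+o(1)}$.

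If $\gamma<\gamma_p$, choose $\rho>1$ with $\beta(\rho)>1$. Then $\Lambda\sqrt{T/N}=T^{1-\beta(\rho)+o(1)}\to0$ and $q\ll1/T$. Proposition 2.3 proves part (a).

### 4.2 Construction of the Dataset

For part (b) we may take $d=1$. Indeed, with inputs along $e_1$ only the first coordinates of the weights matter, and their density satisfies the same hypothesis. Put
$$x_\circ=e^{-L^{2/3}},\qquad x_\star=x_\circ^2,\qquad w_\circ=x_\circ^{-1/2},\qquad\chi(w)=\operatorname{sech}^2(x_\star w).$$
For $w\ge w_\circ$ we have $\Psi(w)=N^{-o(1)}$. For $x\ge x_\circ$ and $w>0$,
$$x\operatorname{sech}^2(wx)\le4xe^{-2wx}\le\frac4we^{-wx}\le\frac4w\chi(w).\tag{4.4}$$

**Lemma 4.2.** *There is a dataset with labels $\pm1$ with the following properties.*

1. *A fraction at least $1-x_\circ$ of the samples equal $(x_\star,1)$. The other inputs lie in $[x_\circ,1]$.*
2. $\|Y\|_T\lessapprox T^{-1/2}$.
3. *For $w\ge b\ell$, we have $\varphi_Y(w)\gtrapprox\Psi(w)$ and $\varphi_Y'(w)\gtrapprox\Psi(w)\chi(w)$.*

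*Proof.* **Step 1: a Blaschke product.** For $a>0$,
$$\int_0^{\pi/2}\log\Big|\frac{1+a\sin\phi}{1-a\sin\phi}\Big|\frac{d\phi}{\sin\phi}=\pi\arcsin\min(a,1).$$
For $a<1$ this follows by differentiating in $a$. For $a\geq1$ it follows by analytic continuation and taking real parts. With $\mathsf G(t,z)=\log|\frac{t+z}{t-z}|$, we obtain
$$V(t)=\int_0^b\mathsf G(t,z)\,\nu(z)\,dz,\qquad\nu(z)=\frac{2p}{\pi^2b^pz}\int_z^b\frac{y^p\,dy}{\sqrt{y^2-z^2}} .$$
The density $\nu$ is positive on $(0,b)$, has infinite mass, and satisfies $\nu(z)\lesssim1/z$.

Let $n=\lceil L^2\rceil$. Choose $b=z_0>z_1>\dots>z_n$ so that each cell $[z_j,z_{j-1}]$ has mass one under $\frac L2\nu$. Then $z_1\to b$ and $\log(1/z_n)\gtrsim L$. Put
$$\mathcal B(v)=\prod_{j=1}^n\frac{v-\ell z_j}{v+\ell z_j},\qquad\text{so that}\qquad-\log|\mathcal B(\ell t)|=\sum_{j=1}^n\mathsf G(t,z_j).$$

The function $\mathsf G(t,\cdot)$ increases on $(0,t)$ and decreases afterwards. For $t\ge b$, the $j$th term is at most the integral of $\mathsf G$ over the $j$th cell. Therefore $\mathcal B(v)\ge\Psi(v)$ for $v\ge b\ell$.

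Conversely, let $t\ge2/\ell$. Apart from at most two cells, the integral over a cell is at most the term at its endpoint nearer to $t$, and these endpoints are distinct. An exceptional cell contributes $O(\log L)$. Indeed, in the variable $\log z$ it has mass one and density $O(L)$, and $\mathsf G$ has a logarithmic singularity. The interval $(0,z_n)$ contributes $O(Lz_n/t)=o(1)$. Therefore $|\mathcal B(v)|\lessapprox\Psi(v)$ for $v\ge2$.

**Step 2: a rational function with imaginary poles.** Since $\mathcal B(-v)=1/\mathcal B(v)$, the function $Q=2\mathcal B/(1+\mathcal B^2)$ is even. Its poles lie where $|\mathcal B|=1$, that is, on the imaginary axis. There
$$Q(i\lambda)=1/\cos\Theta(\lambda),\qquad\Theta(\lambda)=2\sum_j\arctan(\ell z_j/\lambda).$$
So $Q$ has $n$ pairs of simple poles $\pm i\lambda_j$. They satisfy $\lambda_j\lesssim n\ell$ and $|\Theta'(\lambda_j)|\ge2\ell z_1/(\ell^2z_1^2+\lambda_j^2)$. Hence
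$$F(w):=w\,Q\big(\sqrt{w^2+4}\big)=w+\sum_{j=1}^n\frac{q_jw}{w^2+\kappa_j^2},\qquad\kappa_j\ge2,\quad\kappa_j+|q_j|\le L^{O(1)} .$$
By Step 1, $|F(w)|\lessapprox|w|\Psi(w)$. On $[b\ell,\infty)$, the function $\mathcal B$ increases and lies in $(0,1)$, so $Q$ increases and $Q\ge\mathcal B$. Thus $F\ge\Psi$ and $F'\ge\Psi$ there.

**Step 3: expansion in $\tanh$ units.** Apply Möbius inversion to $\tanh(\pi u/2)=\frac4\pi\sum_{k\text{ odd}}u/(u^2+k^2)$. With $\mu$ the Möbius function, this gives
$$\frac w{w^2+\kappa_j^2}=\frac\pi{4\kappa_j}\sum_{k\text{ odd}}\frac{\mu(k)}k\tanh\frac{\pi w}{2\kappa_jk}.$$
All slopes $\pi/(2\kappa_jk)$ lie in $(0,1]$. In the resulting expansion of $F(w)-w$, the terms with slope at least $x_\circ$ have coefficients of total size $L^{O(1)}$.

Write $f_x(w)=\tanh(wx)/x$ and $f_0(w)=w$. The remaining terms form a combination of the $f_x$ with $x<x_\circ$, with coefficients of total size $L^{O(1)}x_\circ$.

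Let $m=\lceil\sqrt L\rceil$. For $x\in[0,x_\circ]$, replace $f_x$ by its Lagrange interpolant in $x$ at the nodes $x_\circ,2x_\circ,\dots,mx_\circ$. On $[0,x_\circ]$, the $l$th basis polynomial is bounded by $\binom ml$, and its derivative by $m\binom ml/x_\circ$.

The functions $\tanh(z)/z$ and $\operatorname{sech}^2z$ are bounded on $|\operatorname{Im}z|\le1$. So for $|w|\le w_\circ$ the interpolation error and its $w$-derivative are
$$\lesssim m!\,w_\circ(w_\circ x_\circ)^m=\exp\big(-(\tfrac12+o(1))L^{7/6}\big).$$

Apply this replacement to the remaining terms and to $f_0-f_{x_\star}$. The new $\tanh$ coefficients have total size $L^{O(1)}2^m$; for $f_0-f_{x_\star}$ this uses $x_\star=x_\circ^2$. We obtain a finitely supported signed measure $\varrho$ on $[x_\circ,1]$, with $\|\varrho\|\le e^{O(\sqrt L)}$, such that
$$\Phi(w):=f_{x_\star}(w)+\int\tanh(wx)\,\varrho(dx)$$
is within $T^{-2}$ of $F$ in $C^1([-w_\circ,w_\circ])$. After a negligible perturbation, $x_\star\varrho$ has rational weights.

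**Step 4: the dataset.** Let the input frequencies be proportional to a unit mass at $x_\star$ plus $x_\star|\varrho|$. Give $x_\star$ the label $1$, and label the other inputs by the sign of $\varrho$. Then item 1 holds, and $\varphi_Y=x_\star\Phi/(1+x_\star\|\varrho\|)$, where $x_\star=N^{-o(1)}$.

Step 2 gives $|\varphi_Y|\lessapprox\Psi$ on $[-w_\circ,w_\circ]$, and this bound is trivial elsewhere. By (4.2) it also holds for $\varphi_Y'$. Item 2 now follows from (4.1).

Item 3 follows from Step 2 when $w\le w_\circ$. For $w\ge w_\circ$, we have $\Phi\ge w_\circ/2-\|\varrho\|\ge1$, and (4.4) gives $\Phi'\ge(1-4\|\varrho\|/w_\circ)\chi\ge\chi/2$. ∎

### 4.3 Escape of the Outer Units

Let $\gamma>\gamma_p$, so that $\beta(1)<1$. It suffices to treat $\gamma$ close to $\gamma_p$, so we may assume $1-v_p<1/(2\gamma)$. Choose $b<\rho_0<\rho<\rho_1<\rho_2<1$, with $\rho$ so close to $1$ that $1+\beta(\rho)<2\rho^p$.

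Take $\Omega$, $\Lambda$ and $q$ as in Section 4.1 for this $\rho$, and the dataset of Lemma 4.2. Put
$$t_1=T^{\beta(\rho_1)},\qquad k_1=\lfloor Nt_1\rfloor,\qquad k_0=\lceil N\sqrt T\rceil,\qquad\varepsilon_1=T^{\beta(\rho_1)-\beta(\rho)},$$
$$\mathsf u_k=T^{-1/2}+(1+k/N)^{-1}.$$
Then $\sqrt N\le t_1\ll T$, and
$$\varepsilon_2:=\varepsilon_1+\Lambda^2/\sqrt N+q\sqrt{Tt_1}+\sqrt{T/N}\ll1 .$$

For $n\le NT$, the spectral theorem gives
$$\|B_TP^n\|+\|B_T^{1/2}P^n\|^2\lesssim(1+n/N)^{-1}.\tag{4.5}$$
By (2.4), (4.1) and (4.3), w.h.p. $\|B_T^{-1/2}g_0\|\lessapprox1$. With Lemma 4.2(2), this gives $\|\bar r_k\|_T\lessapprox\mathsf u_k$.

Write $(\tilde C^i_k,\tilde W^i_k)=\theta^i_k-m^i_k$. By Lemma 2.1, this differs from $\theta_k^i$ by $o(1)$.

**Lemma 4.3.** *There is a fixed $\varepsilon>0$ such that w.h.p. $\|r_k-\bar r_k\|_T\le N^{-\varepsilon}\mathsf u_k$ for all $k\le k_1$. Moreover, w.h.p. every unit with $C_0^i\ge c_0$ and $W_0^i\ge\rho_2\ell$ satisfies $C^i_{k_1}\ge c_0/2$ and $W^i_{k_1}\ge2/x_\star$. Here $c_0>0$ is any fixed constant.*

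*Proof.* Choose $\varepsilon$ with $\varepsilon_2\le N^{-2\varepsilon}$. Let $\tau$ be the first step violating the first claim, capped at $k_1$. For $k<\tau$ we have $\|r_k\|_T\lessapprox\mathsf u_k$.

**Step 1: inner units.** By (2.1), (4.3) and induction on $k\le\tau$, an inner unit satisfies
$$|\theta_k^i-\theta_0^i|\lessapprox t_1N^{-1/2}\Psi(W_0^i)+|m_k^i|\lessapprox\varepsilon_2 .$$
By (4.1) and Markov's inequality, $\frac1N\sum_i\Psi(W_0^i)^2\lessapprox1/T$ w.h.p. Hence $\Lambda\Delta_k\lessapprox\varepsilon_1+T/N$. Lemma 2.2 gives $[A_k^{\rm in}-A^{\rm in}]_T\lessapprox\varepsilon_2$.

**Step 2: the force on outer units.** Up to step $k_0$, every unit moves by $\lessapprox\sqrt{T/N}$, since $|J_u(\theta)|\lesssim(1+|c|)\|u\|$.

For $k_0\le k<\tau$, write
$$r_k-Y=(r_k-\bar r_k)-P^kg_0+(P^k-1)Y .$$
We have $\|(P^k-1)Y\|^2\le t_1\langle Y,AY\rangle$. Therefore
$$\|r_k-Y\|\lessapprox N^{-\varepsilon}+T^{-1/4}+\sqrt{t_1/T}\ll1,\qquad\|r_k-Y\|_T\lessapprox T^{-1/2}.$$

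Since $\omega_b(\rho_0)<1$, Lemma 4.1 shows that $\varphi_{r_k-Y}$ and its derivative are $\ll\Psi$ in absolute value on $[\rho_0\ell,\infty)$. For $w\ge1/x_\star$ we also have $|\varphi'_{r_k-Y}(w)|\le\|r_k-Y\|\chi(w)$, while $\chi\asymp1$ for smaller $w$. Combining these bounds with Lemma 4.2(3) and (4.3), we find $H=N^{o(1)}$ such that
$$\Psi/H\le\varphi_{r_k}\le H\Psi,\qquad\Psi\chi/H\le\varphi'_{r_k}\le H\Psi\qquad\text{on }[\rho_0\ell,\infty).\tag{4.6}$$

**Step 3: size of outer units.** By the symmetry $(c,w)\mapsto(-c,-w)$, it suffices to consider a unit with $W_0>\rho\ell$.

After step $k_0$, and while $W_k\ge\rho_0\ell$, the sequence $\tilde C_k$ increases by (4.6). So $C_k$ is bounded below. The negative increments of $\tilde W_k$ made while $W_k\le\rho\ell+1$ therefore total $\lessapprox\varepsilon_1$, and each single step is $o(1)$. It follows that $W_k\ge\rho\ell-1$ for all $k\le\tau$.

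From the first step $k\ge k_0$ with $\tilde C_k\ge2$ onwards, we have $C_k\ge1$ and $\tilde W_k$ increases. By (4.6),
$$\tilde C_{k+1}-\tilde C_k\le H^2\,\frac{\tilde W_{k+1}-\tilde W_k}{\chi(W_k)}\lesssim H^2e^{2x_\star\tilde W_k}(\tilde W_{k+1}-\tilde W_k).$$
Summing gives $\tilde C_k\lesssim H^2x_\star^{-1}e^{2x_\star\tilde W_k}$. Thus $|C^i_k|\chi(W^i_k)\lessapprox1$ for all units and all $k\le\tau$.

All inputs are at least $x_\star$. Hence the first two derivatives of $c\tanh(wx)$ are $\lessapprox1$ along every step. Consequently, for $k<\tau$,
$$\|A_k^{\rm out}\|\lessapprox q,\qquad\|\zeta_k\|\lessapprox N^{-5/2}\hat r_k^2 .$$

**Step 4: closing the estimate.** By (2.2),
$$\bar r_k-r_k=\sum_{j<k}P^{k-1-j}\Big[\tfrac1N(A^{\rm in}_j-A^{\rm in})r_j+\tfrac1N(A_j^{\rm out}-A^{\rm out})r_j+\zeta_j+\xi_j\Big].$$
We bound the four sums in $\|\cdot\|_T$ for $k\le\tau$, using (4.5).

- The first is $\lessapprox\frac{\varepsilon_2}N\sum_j\mathsf u_j(1+(k-1-j)/N)^{-1}\lessapprox\varepsilon_2\mathsf u_k$.
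- The second is $\lessapprox q\sqrt{t_1}\le\varepsilon_2\mathsf u_k$.
- The third is $\lessapprox TN^{-3/2}\le\varepsilon_2\mathsf u_k$.

For the fourth we use Pinelis's inequality [13, Theorem 3.4] in its Bernstein form. If martingale differences $d_j$ in a Hilbert space satisfy $\|d_j\|\le a$ and $\sum_j\mathbb E_{j-1}\|d_j\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_jd_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$
Fix $k$, and stop the process when $\|r_j\|>\log N$. By (2.3) and (4.5), we may take $a\lesssim N^{-1/2}$ and $v\lessapprox1/N$. A union bound over $k$ shows that w.h.p. the fourth sum is $\lessapprox N^{-1/2}\le\varepsilon_2\mathsf u_k$.

Altogether $\|r_\tau-\bar r_\tau\|_T\lessapprox N^{-2\varepsilon}\mathsf u_\tau$. So no violation occurs, which proves the first claim.

**Step 5: escape.** Take a unit with $C_0\ge c_0$ and $W_0\ge\rho_2\ell$. By (4.6), both $\tilde C_k$ and $\tilde W_k$ increase between steps $k_0$ and $k_1$, and $C_k\ge c_0/2$.

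While $W_k\le3/x_\star$, each step increases $\tilde W_k$ by $\gtrapprox N^{-3/2}T^{-V(\rho_2)/2}$. Over $k_1-k_0$ steps this would total at least $T^{\beta(\rho_1)-\beta(\rho_2)-o(1)}$, which exceeds $3/x_\star$. Hence $W_{k_1}\ge2/x_\star$. ∎

### 4.4 Failure of the Limit

Choose $c_0>0$ with $\mathbb P(C_0\ge c_0)>0$. W.h.p. the number of units that escape in Lemma 4.3 is $\gtrapprox NT^{-\rho_2^p}$. The bound of Step 2 at $k_1$ gives $r_{k_1}(x_\star)=1+o(1)$.

Let $k_2$ be the first $k\ge k_1$ with $r_k(x_\star)\le1/\log N$. Suppose $k_1\le k<\min(k_2,NT)$ and $w\ge1/x_\star$.

By Cauchy–Schwarz, Lemma 2.1(1) and (4.4), the inputs other than $x_\star$ contribute at most $\sqrt{x_\circ}\log N$ to $|\varphi_{r_k}(w)|$. They contribute at most $4\sqrt{x_\circ}\,x_\star\chi(w)\log N$ to $|\varphi_{r_k}'(w)|$. The input $x_\star$ dominates both contributions, so
$$\varphi_{r_k}(w)\ge\frac1{2\log N},\qquad\varphi_{r_k}'(w)>0 .$$

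By induction, $\tilde C_k$ and $\tilde W_k$ keep increasing for the escaped units, which therefore stay in $[1/x_\star,\infty)$. These units alone give $\langle r_k,A_kr_k\rangle\gtrapprox T^{-\rho_2^p}$. Lemma 2.1(3) then forces
$$t_2:=k_2/N\lessapprox t_1+T^{\rho_2^p}\ll T .$$

By (2.3), one step changes the output by $O(N^{-1/2})$, so $|h^N_{t_2}(x_\star)-1|\le1/\log N$. The point $x_\star$ carries a fraction $1-o(1)$ of the samples. On the other hand, Lemma 4.2(2) and (2.4) give
$$\|h_{t_2}\|\le\sqrt{t_2\langle Y,AY\rangle}+\|e^{-At_2}g_0\|\lessapprox\sqrt{t_2/T}+t_2^{-1/2}\ll1 .$$
This proves part (b) of Theorem 1.3. ∎

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18, 2017.

[2] D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems* 35, 2019.

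[3] E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

[4] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[5] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.

[6] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[7] M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

[8] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[9] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[10] M. Nguyen and N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.

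[11] G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

[12] R. Parhi and R. Nowak. Banach space representer theorems for neural networks and ridge splines. *J. Mach. Learn. Res.* 22, 2021.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[14] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[15] J. Sirignano and K. Spiliopoulos. Scaling limits of neural networks with the Xavier initialization and convergence to a global minimum. arXiv preprint, 2019.

[16] Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
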